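\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\begin{document}
\title{A sharper approximation algorithm for the vertex cover problem under a weaker active edge hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\ell$ and $f$ be the values of the linear relaxation of the vertex cover problem without and with odd cycle inequalities. Han, Punnen and Ye find a cover of size at most $\frac32f$ when the graphs generated by their algorithm satisfy the ``active edge hypothesis''. We give a polynomial time algorithm that finds a cover of weight at most $3f-2\ell$ when the graphs it generates satisfy that hypothesis. This bound never exceeds $\frac32f$. It gives ratio $\frac43$ on triangle-free graphs and $1+\frac1{s+1}$ for odd girth $2s+1$. We also keep the ratio $\frac32$ under a weaker hypothesis, in which a rounding threshold of $\frac23$ is lowered to $\frac58$. For weighted graphs satisfying our form of the hypothesis, these ratios and the threshold $\frac58$ are best possible, unless vertex cover can be approximated on all graphs within a constant below $2$.
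\end{abstract}

\section{Introduction}

Consider a simple graph $G=(V,E)$ whose vertices are numbered $1,\dots,n$ and carry positive rational weights $w_v$. A set $S\subseteq V$ that meets every edge is a \emph{vertex cover}. The \emph{vertex cover problem} (VCP) asks for one of least weight, and we write $\tau(G)$ for that weight.

\vskip 5pt

A factor of $2$ is obtained by rounding a linear program~\cite{nt}. Karakostas~\cite{kar} reduced the factor to $2-\Theta(1/\sqrt{\log n})$, and Halperin~\cite{hal} to $2-(2-o(1))\ln\ln\Delta/\ln\Delta$ for maximum degree $\Delta$. On the negative side, factors below $\sqrt2$ are NP-hard~\cite{kms}, and so are all constant factors below $2$ under the unique games conjecture~\cite{kr}. A recent preprint~\cite{oa} states the latter result without the conjecture. A constant such as $\frac32$ can therefore be expected only under an assumption on the input. For example, a given $k$-coloring yields $2-\frac2k$~\cite{hoch}; see~\cite{singh} for the fractional version. Kashaev and Sch\"afer~\cite{ks} obtain $1+\frac1{s+1}$ when they are given a stable set that meets all odd cycles and whose contraction leaves odd girth $2s+1$. Such graphs are $3$-colorable.

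\vskip 5pt

The assumption studied here concerns the extended linear program
\[
(ELP)\qquad
\begin{array}{ll}
\min & \sum_{v\in V}w_vx_v\\
\mbox{s.t.} & x_u+x_v\ge1,\quad uv\in E,\\
& \sum_{v\in C}x_v\ge (|C|+1)/2,\quad C\mbox{ an odd cycle},\\
& x_v\ge0,\quad v\in V.
\end{array}
\]
Let $f(G)$ be its value. Let LP be the same program without the odd cycle inequalities, and $\ell(G)$ its value. Then $\ell\le f\le\tau$. An optimal basic feasible solution (BFS) of ELP can be found in polynomial time~\cite{gls}, but the integrality gap tends to $2$~\cite{ablt}.

\vskip 5pt

An edge $uv$ is \emph{active} for $x$ if $x_u+x_v=1$. A graph with an optimal BFS $x$ satisfies the \emph{active edge hypothesis} of Han, Punnen and Ye~\cite{hpy} if it has a triangle, an active edge, an edge with $x_u+x_v\ge\frac43$, or a vertex with $x_v=1$. Their main theorem, for unit weights, gives a cover of size at most $\frac32f(G)$ provided that the hypothesis holds in every iteration of their algorithm. Han and Punnen~\cite{hp} use the same edge reduction to obtain a ratio that depends on how well certain edges can be identified. We know of no later improvement of the bound $\frac32f(G)$ under this hypothesis.

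\vskip 5pt

We strengthen the conclusion, weaken the hypothesis, and allow weights. Our \emph{$\theta$-hypothesis} asks for an active edge or for a vertex $v$ whose deletion lowers $f$ by at least $\theta w_v$. Already for $\theta=\frac23$ it is strictly weaker than the active edge hypothesis. When it holds in every iteration, our algorithm returns a cover $S$ with
\[
w(S)\le \ell(G)+\frac{f(G)-\ell(G)}{2\theta-1}
\]
(Theorem~\ref{main}). Thus only the excess of $f$ over $\ell$ is multiplied. For $\theta=\frac23$ the bound is $3f-2\ell\le\frac32f$, and the ratio is $1+\frac1{s+1}$ for odd girth $2s+1$. If triangles are removed first, $\theta=\frac58$ suffices for the ratio $\frac32$ (Theorem~\ref{five}). Theorem~\ref{hard} shows that on weighted graphs satisfying the $\theta$-hypothesis, improving these ratios or the number $\frac58$ would give a constant factor below $2$ on all graphs.

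\vskip 5pt

As in~\cite{hpy}, the hypothesis is imposed on the graphs that the algorithm generates, and the two algorithms need not generate the same graphs. Both apply throughout any family that is closed under vertex deletion and active edge reduction and whose members satisfy the active edge hypothesis. On other inputs one may run both and keep the better cover. We claim no new worst-case ratio for arbitrary graphs.

\vskip 5pt

The active edge reduction is taken from~\cite{hpy}. Rounding one large coordinate and solving again is the method of Jain~\cite{jain}. Measuring progress above $\ell$, and deleting a vertex when this lowers $\ell$ by only one half, are ideas from exact parameterized algorithms~\cite{lnrrs,gp}. What connects them here is Lemma~\ref{key}: in the absence of an active edge, every vertex has this property.

\section{The Approximation Algorithm}

Fix a rational $\theta\in(\frac12,1]$ and put
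\[
K=\frac1{2\theta-1}\ge1,\qquad \Psi(G)=Kf(G)-(K-1)\ell(G).
\]
Each reduction made by the algorithm will lower $\Psi$ by at least the weight it later adds to the cover. For a vector $x$ and a vertex set $U$ we write $x(U)=\sum_{v\in U}x_v$, and $\mathbf 1_U$ is the incidence vector of $U$. The \emph{odd girth} is the length of a shortest odd cycle, and is infinite for bipartite graphs.

Two elementary facts will be used repeatedly. First, the edges of a closed walk of odd length include an odd cycle. Second, an odd cycle with one vertex removed has a perfect matching, and therefore:
\begin{itemize}
\item[$(*)$] If $x$ satisfies the edge inequalities, it satisfies the inequality of every odd cycle that has a vertex with $x_v\ge1$.
\end{itemize}
In particular, lowering a coordinate that exceeds $1$ to the value $1$ preserves feasibility. Optimal solutions of LP and ELP thus lie in $[0,1]^V$.

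\vskip 10pt

\noindent\textbf{Vertex reduction:} A vertex $v$ is placed in the cover and deleted. Its \emph{gain} is
\[
\kappa(v)=\frac{f(G)-f(G-v)}{w_v}.
\]
We call $v$ \emph{admissible} if $\Psi(G)-\Psi(G-v)\ge w_v$.

\begin{lemma}\label{gain}
Let $x$ be optimal for ELP and let $v\in V$.
\begin{enumerate}
\item[(a)] $x_v\le\kappa(v)\le1$. If $\kappa(v)=1$, then $v$ is admissible.
\item[(b)] If $\ell(G)-\ell(G-v)\le w_v/2$, then
\[
\Psi(G)-\Psi(G-v)\ge w_v-Kw_v(\theta-\kappa(v)).
\]
In this case $v$ is admissible whenever $\kappa(v)\ge\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The restriction of $x$ is feasible on $G-v$, so $\kappa(v)\ge x_v$. By $(*)$, a solution of either program on $G-v$ extends to $G$ by giving $v$ the value $1$. Hence deleting $v$ lowers each of $f$ and $\ell$ by at most $w_v$. If $\kappa(v)=1$, then $\Psi$ falls by at least $Kw_v-(K-1)w_v=w_v$. In (b), it falls by at least $w_v(K\kappa(v)-\frac{K-1}2)$, and $K\theta-\frac{K-1}2=1$.
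\end{proof}

\begin{lemma}\label{key}
Suppose that $G$ has no isolated vertex and that some optimal solution $x$ of ELP has no active edge. Then $\ell(G)-\ell(G-v)\le w_v/2$ for every vertex $v$.
\end{lemma}
\begin{proof}
If $x_u=0$, then a neighbor of $u$ has value $1$ and the edge between them is active. So all coordinates of $x$ are positive. Take an optimal solution of the dual of ELP. By complementary slackness its edge variables vanish, and its odd cycle variables $y_C\ge0$ satisfy
\[
\sum_{C\ni u}y_C=w_u\qquad(u\in V).
\]
Let $z$ be feasible for LP on $G-v$. Every odd cycle $C$ of $G$ satisfies $z(C\setminus\{v\})\ge|C\setminus\{v\}|/2$. Indeed, if $v\notin C$ we add the edge inequalities around $C$, and if $v\in C$ we add those of a perfect matching of $C-v$. Consequently
\[
\sum_{u\ne v}w_uz_u=\sum_Cy_C\,z(C\setminus\{v\})\ge\frac12\sum_Cy_C\,|C\setminus\{v\}|=\frac{w(V)-w_v}2 .
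\]
So $\ell(G-v)\ge(w(V)-w_v)/2$, while the constant vector $\frac12$ shows that $\ell(G)\le w(V)/2$.
\end{proof}

\vskip 5pt

\noindent\textbf{Active edge reduction:} Let $ij$ be an edge that lies in no triangle and is active for an optimal solution $x$ of ELP. Name its ends so that $w_i\ge w_j$. The sets $D_i=N(i)\setminus\{j\}$ and $D_j=N(j)\setminus\{i\}$ are disjoint. Form $G'$ by adding all missing edges between $D_i$ and $D_j$, deleting $j$, and lowering the weight of $i$ to $w_i-w_j$. If this weight is zero, delete $i$ as well. Denote the new weights by $w'$. For unit weights this is the reduction of~\cite{hpy}, where Lemma~\ref{lift} and the first inequality of Lemma~\ref{edge} appear.

\begin{lemma}\label{edge}
$f(G')\le f(G)-w_j$ and $\ell(G')\ge\ell(G)-w_j$. Hence $\Psi(G)-\Psi(G')\ge w_j$.
\end{lemma}
\begin{proof}
Call $x_a+x_b-1$ the \emph{slack} of the pair $ab$. The inequality of an odd cycle says exactly that its edges have total slack at least $1$. Edges of $G$ have nonnegative slack, so every odd closed walk in $G$ has total slack at least $1$.

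Let $ab$ be a new edge, with $a\in D_i$ and $b\in D_j$. Since $x_i+x_j=1$, its slack equals the total slack of the walk $a,i,j,b$, and is therefore nonnegative. Given an odd cycle of $G'$, replace each new edge by this walk. The result is an odd closed walk in $G$ with the same total slack. Thus the restriction of $x$ is feasible for ELP on $G'$. Its value is $f(G)-w_j(x_i+x_j)=f(G)-w_j$.

Next let $z$ be optimal for LP on $G'$. Put $m=\min_{a\in D_i}z_a$, with $m=1$ if $D_i=\emptyset$. Give $j$ the value $m$, give $i$ the value $1-m$, and keep all other values. The edges at $i$ are then covered. So are the edges $jb$ with $b\in D_j$, because $b$ is adjacent in $G'$ to all of $D_i$. The vertices $i$ and $j$ contribute $(w_i-w_j)(1-m)+w_j$ to the objective. If $i$ belongs to $G'$ then $z_i\ge1-m$, and otherwise $w_i=w_j$. In both cases $\ell(G)\le\ell(G')+w_j$.
\end{proof}

\begin{lemma}\label{lift}
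Let $R$ be a vertex cover of $G'$. Put $R^+=(R\setminus\{i\})\cup\{j\}$ if $D_i\subseteq R$, and $R^+=R\cup\{i\}$ otherwise. Then $R^+$ is a vertex cover of $G$, and $w(R^+)\le w'(R)+w_j$.
\end{lemma}
\begin{proof}
The case $D_i\subseteq R$ is immediate. If some $a\in D_i$ is outside $R$, then $R$ contains $D_j$, and it contains $i$ if $i$ belongs to $G'$. So $R\cup\{i\}$ covers $G$ and has weight $w'(R)+w_j$.
\end{proof}

The following comparison turns $\Psi$ into an approximation ratio. For an integer $s\ge1$ define
\[
\rho(s,\theta)=1+\frac{K-1}{2s+2}=1+\frac{1-\theta}{(2\theta-1)(s+1)} .
\]

\begin{lemma}\label{girth}
If $G$ has odd girth at least $2s+1$, then $\Psi(G)\le\rho(s,\theta)f(G)$.
\end{lemma}
\begin{proof}
LP has an optimal solution with values in $\{0,\frac12,1\}$~\cite{nt}. Replace each value $\frac12$ by $\frac{s+1}{2s+1}$. An odd cycle with an integral vertex has a vertex of value $1$, and $(*)$ applies. Any other odd cycle $C$ receives $\frac{|C|}2+\frac{|C|}{2(2s+1)}\ge\frac{|C|+1}2$. Hence $f\le\frac{2s+2}{2s+1}\ell$, that is, $f-\ell\le f/(2s+2)$. Substitute this in $\Psi=f+(K-1)(f-\ell)$.
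\end{proof}

\vskip 5pt

\noindent\textbf{The $\theta$-Hypothesis:} \textit{For a weighted graph and an optimal BFS $x$ of its ELP, either
\begin{enumerate}
\item some edge is active for $x$, or
\item some vertex has gain at least $\theta$.
\end{enumerate}}

A triangle, an edge with $x_u+x_v\ge\frac43$, and a coordinate equal to $1$ each supply a vertex with $x_v\ge\frac23$. By Lemma~\ref{gain}(a), the active edge hypothesis therefore implies the $\theta$-hypothesis for every $\theta\le\frac23$.

The algorithm deletes an admissible vertex if there is one, and otherwise reduces an active edge. Once no edge is left, it builds the cover in reverse order.

\vskip 5pt
\begin{itemize}
\item[~] {\large\bf The Descent Algorithm}
\item[Step 1:] \{* \textsf{Initialize} *\} Set $G_1=G$ and $k=1$.
\item[Step 2:] Discard the isolated vertices of $G_k$. \textbf{If} nothing is left \textbf{then} set $L=k$ and \textbf{goto} Step 6. Otherwise compute an optimal BFS $x^k$ of ELP on $G_k$.
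\item[Step 3:] \{* \textsf{Vertex reduction} *\} \textbf{If} $G_k$ has an admissible vertex \textbf{then} let $v_k$ be the lowest numbered one, set $G_{k+1}=G_k-v_k$, increase $k$, and \textbf{goto} Step 2.
\item[Step 4:] \{* \textsf{Active edge reduction} *\} \textbf{If} $x^k$ has an active edge \textbf{then} reduce it to obtain $G_{k+1}$, increase $k$, and \textbf{goto} Step 2.
\item[Step 5:] Report that the $\theta$-hypothesis fails, and stop.
\item[Step 6:] \{* \textsf{Build the cover} *\} Set $S_L=\emptyset$. For $k=L-1,\dots,1$, let $S_k=S_{k+1}\cup\{v_k\}$ after a vertex reduction, and $S_k=S_{k+1}^+$ as in Lemma~\ref{lift} after an active edge reduction. Output $S=S_1$.
\end{itemize}

Let $\mathbb F_\theta$ be the class of inputs for which $G_k$ and $x^k$ satisfy the $\theta$-hypothesis in every iteration in which $x^k$ is computed.

\begin{theorem}\label{main}
The Descent Algorithm runs in polynomial time. For $G\in\mathbb F_\theta$ it outputs a vertex cover $S$ with
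\[
w(S)\le\ell(G)+\frac{f(G)-\ell(G)}{2\theta-1}.
\]
If $G$ also has odd girth at least $2s+1$, then $w(S)\le\rho(s,\theta)f(G)$. In particular, if $\theta=\frac23$ and the active edge hypothesis holds in every iteration, then
\[
w(S)\le3f(G)-2\ell(G)\le\Big(1+\frac1{s+1}\Big)f(G)\le\frac32\tau(G),
\]
where $s=1$ is allowed for every graph.
\end{theorem}
\begin{proof}
Suppose that Step 4 is reached. No vertex is admissible, so by Lemma~\ref{gain}(a) no coordinate of $x^k$ equals $1$. The third vertex of a triangle on an active edge would have value $1$. Hence active edges lie in no triangle, and Step 4 is well defined.

Every reduction removes a vertex, and an iteration solves $O(n)$ instances of LP and ELP. Weights change only by subtraction, so their encoding lengths stay polynomial. This proves the bound on the running time.

Suppose that Step 5 is reached. Then Lemma~\ref{key} applies to $G_k$, and by Lemma~\ref{gain}(b) a vertex of gain at least $\theta$ would be admissible. There is thus neither such a vertex nor an active edge, and $G\notin\mathbb F_\theta$.

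For $G\in\mathbb F_\theta$ the algorithm therefore reaches Step 6. Let $w^k$ be the weights of $G_k$. Isolated vertices do not affect $\Psi$. By the definition of admissibility and by Lemmas~\ref{edge} and~\ref{lift}, each $S_k$ covers $G_k$ and
\[
w^k(S_k)-w^{k+1}(S_{k+1})\le\Psi(G_k)-\Psi(G_{k+1}).
\]
Since $\Psi(G_L)=0$, summation gives $w(S)\le\Psi(G)=\ell(G)+K(f(G)-\ell(G))$. The other statements follow from Lemma~\ref{girth}, with $K=3$ for $\theta=\frac23$.
\end{proof}

On triangle-free graphs there is room between $\frac43$ and $\frac32$, which we can spend on the threshold. The following local ratio step is due to Bar-Yehuda and Even~\cite{be}.

\vskip 10pt

\noindent\textbf{3-cycle reduction:} While there is a triangle, subtract its least weight from all three of its vertices, and delete the vertices whose weight has become zero. Let $Z$ be the set of deleted vertices and $\bar G$ the remaining triangle-free weighted graph.

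\begin{theorem}\label{five}
If $\bar G\in\mathbb F_{5/8}$, then a vertex cover of $G$ of weight at most $\frac32f(G)\le\frac32\tau(G)$ is found in polynomial time.
\end{theorem}
\begin{proof}
Let $\lambda_T$ be the amount subtracted on triangle $T$, and let $\Lambda=\sum_T\lambda_T$. Then $w=\bar w+\sum_T\lambda_T\mathbf 1_T$, where $\bar w$ is the weight vector of $\bar G$ extended by zero. An optimal solution of ELP on $G$ has $x(T)\ge2$ for every triangle, so $f(G)\ge f(\bar G)+2\Lambda$. Since $\rho(2,\frac58)=\frac32$, Theorem~\ref{main} gives a cover $\bar S$ of $\bar G$ with $\bar w(\bar S)\le\frac32f(\bar G)$. The set $\bar S\cup Z$ covers $G$, and its weight is at most $\bar w(\bar S)+3\Lambda\le\frac32f(G)$.
\end{proof}

Charging each deleted vertex directly to the decrease of $f$ would give only $\frac85$ at this threshold. We next describe a class on which the hypothesis holds in all iterations, whatever the weights.

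\begin{theorem}\label{holes}
Let $r\ge1$, and suppose that $G$ has no chordless odd cycle longer than $2r+1$. Then $G\in\mathbb F_\theta$ for $\theta=\frac{r+1}{2r+1}$, and the output satisfies
\[
w(S)-\ell(G)\le(2r+1)\big(f(G)-\ell(G)\big).
\]
\end{theorem}
\begin{proof}
A graph with this property and at least one edge satisfies the $\theta$-hypothesis. If it is not bipartite, a shortest odd cycle is chordless and so contains a vertex with $x_v\ge\theta$. If it is bipartite, some edge is active, since otherwise a positive coordinate could be lowered.

It remains to show that the reductions preserve the property. This is clear for vertex deletion. Let $G'$ arise by reducing $ij$, and let $C$ be a chordless odd cycle of $G'$ of length at least $5$. If $C$ uses no new edge, it is a chordless cycle of $G$. Otherwise it uses a new edge $ab$ with $a\in D_i$ and $b\in D_j$. Put $X=C\cap D_i$ and $Y=C\cap(D_j\cup\{i\})$. All pairs between $X$ and $Y$ are edges of $G'$, and hence of $C$. It follows that $|X|+|Y|\le3$.

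If $|X|=|Y|=1$, replace $ab$ by the path $a,i,j,b$. If $|X|=2$, replace $b$ by $i$. If $|Y|=2$, replace $a$ by $j$. The neighbors in $G$ of $i$ and $j$ on $C$ are exactly $X$ and $Y$, respectively. So each case gives a chordless odd cycle of $G$ at least as long as $C$.
\end{proof}

We close this section with graphs that separate the two hypotheses. Put $g=2s+1$ and $\sigma=(s+1)/g$. Call a weighted graph \emph{tiled} if its odd girth is at least $g$ and $w$ is a nonnegative combination of incidence vectors of $g$-cycles. A tiled graph has
\begin{equation}\label{tiled}
f=\sigma w(V),\qquad \ell=w(V)/2 .
\end{equation}
The constant vectors $\sigma$ and $\frac12$ give the upper bounds. The lower bounds hold because a $g$-cycle receives at least $s+1$ in ELP and at least $g/2$ in LP.

The M\"obius ladder $M_s$ has vertex set $\mathbb Z_{4s}$, with $a$ adjacent to $a\pm1$ and $a+2s$. These graphs are standard examples on which ELP is not integral~\cite{shep}. Let $C_a$ be the $g$-cycle on $\{a,a+1,\dots,a+2s\}$.

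\begin{lemma}\label{ladder}
With unit weights, $M_s$ is tiled, and the constant vector $\sigma$ is the only optimal solution of its ELP. Moreover $f(M_s-0)=\tau(M_s-0)=2s$ and $\ell(M_s-0)=\ell(M_s)-\frac12$. The vertex $0$ has gain $2s/g$.
\end{lemma}
\begin{proof}
A closed walk has an even number of steps $\pm1$. If its length is odd, it has an odd number of steps $2s$, and then at least $2s$ steps $\pm1$. So the odd girth is $g$. Each vertex lies on $g$ of the cycles $C_a$, so $M_s$ is tiled and an optimal solution is tight on every $C_a$. Comparing $C_a$ with $C_{a+1}$ gives $x_a=x_{a+g}$. As $\gcd(g,4s)=1$, the solution is constant.

The vertices of $M_s-0$ are partitioned by $C_1$ and $s-1$ disjoint edges. This gives $f(M_s-0)\ge2s$ and $\ell(M_s-0)=2s-\frac12$. The odd numbers in $[1,2s-1]$ and the even numbers in $[2s+2,4s-2]$ form a stable set of size $2s-1$, so $\tau(M_s-0)\le2s$. The gain of $0$ is $4s\sigma-2s=2s/g$.
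\end{proof}

For $s\ge2$ the graph $M_s$ has no triangle and $1<2\sigma<\frac43$. It thus violates the active edge hypothesis, although it has a vertex of gain at least $\frac45$. The smallest of these examples has eight vertices.

\section{Extensions and Limits}

We first treat inputs outside $\mathbb F_\theta$ and two further consequences of the bound $3f-2\ell$. We then show that the constants are best possible.

\vskip 10pt

\noindent\textbf{Forced vertex reduction:} Instead of stopping in Step 5, apply a vertex reduction to a vertex $v$ of largest gain, and record the number $Kw_v(\theta-\kappa(v))$ computed in the current graph. Let $\xi$ be the sum of the recorded numbers. Lemmas~\ref{key} and~\ref{gain}(b) apply to each forced step. The proof of Theorem~\ref{main} therefore gives $w(S)\le\Psi(G)+\xi$ on every graph, with $\xi=0$ on $\mathbb F_\theta$. Likewise the procedure of Theorem~\ref{five} gives $w(S)\le\frac32\tau(G)+\xi$ on every graph.

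\vskip 10pt

\noindent\textbf{Few triangles or few colors:} Let $\nu(G)$ be the minimum of $\sum_vw_vt_v$ over vectors $t\ge0$ with $t(T)\ge1$ for every triangle $T$. By duality it is the largest value of a fractional packing of triangles. Halving a solution of ELP shows that $\nu\le f/2$.

\begin{theorem}
Let $G\in\mathbb F_{2/3}$. The output of the Descent Algorithm satisfies $w(S)\le\frac43f(G)+\frac13\nu(G)$. If a proper $k$-coloring of $G$ is given, $k\ge2$, a cover of weight at most $\frac{3k-3}{2k-1}f(G)$ can be found in polynomial time.
\end{theorem}
\begin{proof}
Let $t$ attain $\nu$. In a half-integral optimal solution of LP, give each vertex $v$ of value $\frac12$ the value $(3+t_v)/5$. A triangle on such vertices receives at least $2$. All other odd cycles are treated as in Lemma~\ref{girth}. Hence $f\le\frac65\ell+\frac15\nu$, which is equivalent to $3f-2\ell\le\frac43f+\frac13\nu$.

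For the second claim we use Hochbaum's rounding~\cite{hoch}. Take the vertices of positive value in the half-integral solution, and omit the heaviest color class among those of value $\frac12$. This is a cover $S'$ with $w(S')\le(2-\frac2k)\ell$. Then $(k-1)w(S)+kw(S')\le(3k-3)f$, so the lighter of the two covers meets the bound.
\end{proof}

For a $4$-colored graph in $\mathbb F_{2/3}$, for instance, the ratio is $\frac97$, whereas the bounds of~\cite{hoch} and~\cite{hpy} are both $\frac32$.

\vskip 10pt

\noindent\textbf{Optimality of the constants:} The next result applies to every polynomial time algorithm, whether or not it uses ELP.

\begin{theorem}\label{hard}
Let $s\ge1$, let $\theta$ be rational with $\frac{s+1}{2s+1}\le\theta\le\frac23$, and let $0<\epsilon<1$. Suppose that a polynomial time algorithm has ratio $\rho(s,\theta)-\epsilon$ on the weighted graphs in $\mathbb F_\theta$ of odd girth at least $2s+1$. Then, for some $\delta>0$, the unweighted VCP has a polynomial time $(2-\delta)$-approximation algorithm on all graphs.
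\end{theorem}
\begin{proof}
Keep $g=2s+1$ and $\sigma=(s+1)/g$.

\emph{Preparing the input.} We claim that it is enough to approximate the unweighted VCP within a constant below $2$ on graphs that have odd girth at least $g$ and a perfect matching. Given any graph, first remove disjoint odd cycles of length less than $g$ until none is left, and put their vertices in the cover. On each such cycle this costs at most $2-\frac1s$ times what any cover pays.

Next apply the theorem of Nemhauser and Trotter~\cite{nt} to the remaining graph. It finds a set $V_1$ and an induced subgraph $H$ with $\ell(H)=|V(H)|/2$, such that $V_1$ together with any cover of $H$ is a cover, and the optimum is $|V_1|+\tau(H)$.

Finally let $G$ arise from $H$ by replacing each vertex with two nonadjacent copies, and each edge with the four edges between the copies. Then $\tau(G)\le2\tau(H)$. From a cover of $G$ we get a cover of $H$ of at most half its size, by taking the vertices with both copies chosen. The graph $G$ has odd girth at least $g$. It contains the bipartite double cover of $H$, whose covers have size at least $2\ell(H)=|V(H)|$. By K\"onig's theorem, $G$ has a perfect matching $u_1v_1,\dots,u_Nv_N$. This proves the claim.

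\emph{The construction.} Let $Q$ have the vertices $(i,h)$ with $1\le i\le N$ and $0\le h\le2s$. Put $\pi(i,h)=u_i$ for even $h$ and $\pi(i,h)=v_i$ for odd $h$. Join $(i,h)$ to $(i',h')$ if $|h-h'|\le1$ and their images under $\pi$ are adjacent in $G$. For each $i$, also add a \emph{closing edge} from $(i,0)$ to $(i,2s)$. The vertices with a fixed $i$ form a $g$-cycle, which we call a \emph{ring}.

The odd girth of $Q$ is at least $g$. Indeed, $\pi$ maps an odd cycle with an even number of closing edges to an odd closed walk of $G$ that is no longer than the cycle. If the number of closing edges is odd, these edges change $h$ by a nonzero multiple of $2s$ in total, so the cycle has at least $2s$ other edges.

Fix the constants
\[
\beta=\frac{\theta-\sigma}{1-\theta}\ge0,\qquad \eta=\frac{\epsilon}{16},\qquad p=\Big\lceil\frac{4s(s+1)}{\eta}\Big\rceil ,
\]
and note that $\sigma+\beta=\theta(1+\beta)$. The weighted graph $\Gamma$ has three parts.
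\begin{enumerate}
\item The \emph{core} consists of $p$ disjoint copies of $Q$. It has $P=pgN$ vertices, each of weight $1+\beta$.
\item If $\beta>0$, each core vertex lies on a private $g$-cycle, whose other $2s$ vertices are new and have weight $\beta$.
\item For each vertex $q$ of $Q$ there is one ladder $M_s$, with all weights $s+1$. Each of the $p$ copies of $q$ is joined to the neighbors of vertex $0$ of this ladder.
\end{enumerate}
Identify the copies of each $q$ with one another and with vertex $0$ of their ladder. This is a homomorphism from $\Gamma$ to a graph consisting of $Q$ with ladders and $g$-cycles attached at single vertices. Hence $\Gamma$ has odd girth at least $g$.

Number the core vertices first, ring after ring. Next number the vertex $0$ of each ladder. Deleting all these leaves disjoint paths on $2s$ vertices and copies of $M_s-0$. Number a minimum cover of this remainder next, and all other vertices last.

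\emph{The graph $\Gamma$ belongs to $\mathbb F_\theta$.} We show that in each iteration the lowest numbered vertex is admissible and has gain at least $\theta$.

Suppose that an initial segment of the core, possibly all of it, has been deleted. The private cycle of each deleted vertex has become a path component with $f=\ell=\tau=s\beta$. Let $R$ be the rest of the current graph. We claim that $R$ is tiled. Use each intact private cycle with coefficient $\beta$ and each intact ring with coefficient $1$. This leaves the weights of the ladders, and weight $1$ on each surviving vertex of at most one broken ring. These surviving vertices are attached to different ladders.

A ladder attached to none of them is tiled by Lemma~\ref{ladder}. For a ladder attached to such a vertex $v$, observe that $C_0,C_g,\dots,C_{2sg}$ together run through the residues of $0,1,\dots,g^2-1$. Since $g^2=4s(s+1)+1$,
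\[
\sum_{j=0}^{2s}\mathbf 1_{C_{jg}}=(s+1)\mathbf 1_{\mathbb Z_{4s}}+\mathbf 1_{\{0\}} .
\]
Replace $0$ by $v$ in the cycle $C_0$. The resulting $g$ cycles account exactly for the weights of the ladder and the remaining weight of $v$. So $R$ is tiled.

Deleting the next core vertex lowers the weight of $R$ by $1+g\beta$ and, if $\beta>0$, creates one more path. By (\ref{tiled}), $f$ and $\ell$ fall by
\[
\sigma(1+g\beta)-s\beta=\theta(1+\beta)
\qquad\mbox{and}\qquad
\frac{1+g\beta}2-s\beta=\frac{1+\beta}2,
\]
respectively. The vertex thus has gain $\theta$ and is admissible by Lemma~\ref{gain}(b).

Once the core is gone, each ladder is a component. Its vertex $0$ has gain $2s/g\ge\frac23\ge\theta$ and is admissible, by Lemmas~\ref{ladder} and~\ref{gain}(b). After these vertices are deleted, the remaining graph $F$ has $f(F)=\tau(F)$. If $v$ lies in a minimum cover of such a graph, then
\[
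f(F-v)\le\tau(F-v)=f(F)-w_v\le f(F-v).
\]
So $v$ has gain $1$ and is admissible, and $f=\tau$ holds again on $F-v$. The algorithm therefore deletes the chosen minimum cover and finishes. Thus $\Gamma\in\mathbb F_\theta$.

\emph{Recovering a cover of $G$.} Put
\[
A=1+(s+1)\beta,\qquad B=A-\frac sg=\sigma(1+g\beta)>\frac12 .
\]
From $\theta=(\sigma+\beta)/(1+\beta)$ we get $K-1=2s/(1+g\beta)$, and hence $\rho(s,\theta)=A/B<2$.

A core vertex and its private cycle cost at least $A$ if the vertex is in the cover, and at least $A-1$ if it is not. Both costs can be attained. Consequently a cover of $\Gamma$ that omits the set $J$ of core vertices has weight at least $AP-|J|$. The ladders have total weight $4s(s+1)P/p\le\eta P$. So, conversely, every stable set $J$ of the core gives a cover of weight at most $AP-|J|+\eta P$.

If $\tau(G)\ge(1+\eta)N$, then $V(G)$ is a cover of ratio at most $2/(1+\eta)$. Otherwise $G$ has a stable set $I$ with $|I|\ge(1-\eta)N$. In each copy of $Q$, the vertices with $h<2s$ and $\pi(i,h)\in I$ form a stable set of size $s|I|$. Therefore
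\[
\tau(\Gamma)\le AP-(1-\eta)\frac sgP+\eta P\le(B+2\eta)P .
\]
The assumed algorithm then returns a cover of $\Gamma$ of weight at most
\[
\Big(\frac AB-\epsilon\Big)(B+2\eta)P\le\Big(A-\frac\epsilon2+4\eta\Big)P=\Big(A-\frac\epsilon4\Big)P .
\]
This cover omits a stable set $J$ of at least $\epsilon P/4$ core vertices. For some copy of $Q$ and some value of $h$, at least $\epsilon N/4$ of the vertices $(i,h)$ belong to $J$. The map $\pi$ sends them injectively to a stable set of $G$. Its complement is a cover of size at most $(2-\epsilon/4)N\le(2-\epsilon/4)\tau(G)$.

We run this last procedure in both cases. Its output is never larger than $V(G)$, so its ratio is at most $\max\{2/(1+\eta),\,2-\epsilon/4\}<2$.
\end{proof}

The conclusion of Theorem~\ref{hard} implies $\mathrm P=\mathrm{NP}$ under the unique games conjecture~\cite{kr}, and outright according to~\cite{oa}. Taking $\theta=\frac23$ shows that the ratios $\frac32,\frac43,\frac54,\dots$ of Theorem~\ref{main} are best possible on $\mathbb F_{2/3}$ in this sense.

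Taking $s=2$ shows the same for the number $\frac58$ in Theorem~\ref{five}. The graph $\Gamma$ is then triangle-free, so the 3-cycle reduction leaves it unchanged, and $\rho(2,\theta)>\frac32$ for $\frac35\le\theta<\frac58$. The instances built for $\frac35$ also serve for all smaller thresholds, since Lemma~\ref{gain} shows that the same deletions remain admissible.

\section{Conclusion}

When the active edge hypothesis holds throughout the Descent Algorithm, rounding loses at most twice the amount by which the odd cycle inequalities raise the linear programming bound. This gives $3f-2\ell$ in place of $\frac32f$, and it allows the ratio $\frac32$ to be kept under the weaker $\frac58$-hypothesis.

\vskip 5pt

Two questions remain. The instances of Theorem~\ref{hard} use weights, and we do not know whether $\frac58$ is also the exact threshold for unit weights. These instances are also only shown to satisfy the hypothesis along the run of the algorithm. It remains open whether a ratio below $\frac32$ is possible for all graphs on which the active edge hypothesis survives every sequence of reductions.

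\end{document}
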